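# The sample cost of tractability in sparse stochastic programming with a convex expected cost

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic program in $p$ dimensions with an $s$-sparse solution can be solved to accuracy $\epsilon$ from about $\sigma^2 s/\epsilon^2$ samples if computation is unlimited. We determine how many samples a tractable method needs. We assume a box of side at most $R$, a convex expected cost, and Lipschitz, $\sigma$-subgaussian scenario costs whose diagonal second derivatives are at most $L_{\mathcal H}$. The scenario costs need not be convex. When $s$ and $\sigma/\epsilon$ exceed absolute constants and $1\le L_{\mathcal H}R^2/\sigma\le p/(8s^2)$, the threshold is $\sigma L_{\mathcal H}R^2s^2/\epsilon^2$, up to logarithms. One pass of mirror descent attains it, and a black-box method that improves on it needs exponentially many queries in $s$. No polynomial-time method improves on it by a power of $s$, even with dense output and the code of the cost function, unless NP has randomized quasi-polynomial algorithms. If the curvature may grow with $p$, solving problems with $s\le p^\gamma$ from $p^{1-\gamma}$ samples is NP-hard under randomized reductions, for every $\gamma\in(0,1)$. For nonsmooth convex scenario costs of bounded variance, we prove a nearly quadratic gap against first-order methods.

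**Keywords** Stochastic programming · Sample average approximation · Sparsity · Oracle complexity · Statistical-computational gap

**Mathematics Subject Classification** 90C15 · 90C60 · 90C25 · 68Q17

## 1 Introduction

Consider the stochastic programming (SP) problem

$$
F^{\min}:=\min_{\mathbf x\in\mathcal X}\{F(\mathbf x):=\mathbb E[f(\mathbf x,W)]\}, \tag{1}
$$

where $\mathcal X\subseteq[0,R]^p$ is a box and the law of $W$ is available through independent samples $W^1,\dots,W^n$. We suppose that $F$ is convex and has a minimizer with at most $s\ll p$ nonzero coordinates. A feasible point is *$\epsilon$-optimal* if its expected cost is at most $F^{\min}+\epsilon$.

The sample average approximation (SAA) minimizes $F_n:=n^{-1}\sum_j f(\cdot,W^j)$. Its classical guarantee requires about $\sigma^2p/\epsilon^2$ samples, where $\sigma$ measures the noise in the cost at a fixed decision [21]. Liu et al. [15] added a folded concave penalty and obtained the regularized SAA (RSAA). Up to logarithms and other problem constants, they showed that

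$$
n\gtrsim s/\epsilon^3\quad\text{suffices for a global solution},\qquad
n\gtrsim s^{2.5}/\epsilon^4\quad\text{suffices for a computable local one}. \tag{2}
$$

The first bound needs no convexity. The second assumes that every scenario cost $f(\cdot,W)$ is convex. In their experiments the two solutions performed almost identically. This raises the question whether tractability has any cost in samples for a convex program.

We answer this question under the assumptions of their global result, together with convexity of $F$. Let $L_{\mathcal H}$ be their upper bound on the diagonal second derivatives of $f$, and put

$$
N^\star:=\frac{\sigma L_{\mathcal H}R^2s^2}{\epsilon^2}. \tag{3}
$$

Suppose that $1\le L_{\mathcal H}R^2/\sigma\le p/(8s^2)$, and that $s$ and $\sigma/\epsilon$ exceed absolute constants. Exhaustive search needs only about $\sigma^2s/\epsilon^2$ samples, whereas the threshold for tractable methods is $N^\star$.

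- A mirror descent scheme with one gradient per sample attains $N^\star$ up to logarithms (Theorem 1).
- Below a constant multiple of $N^\star$, every black-box method needs $e^{\Omega(s)}$ queries (Theorem 2). This is unconditional.
- No polynomial-time method succeeds with $s^{-\gamma}N^\star$ samples, for any fixed $\gamma>0$, unless NP has randomized quasi-polynomial algorithms (Theorem 3).

The lower bounds allow dense output and reuse of samples. When $L_{\mathcal H}$ may grow with $p$, they show that tractable methods gain almost nothing from sparsity over the classical linear dependence on $p$.

The hard scenario costs are convex functions plus a single folded concave term, so they are convex only in expectation. For convex scenario costs we prove a separate gap, of $s$ against nearly $s^2$, when the costs are nonsmooth and the noise only has bounded variance (Theorem 4). We do not settle the case of costs that are both convex and subgaussian.

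**Table 1** Sample sizes up to logarithms. The rows from [15] suppress problem constants. Parameter ranges are given in Sect. 3.

| Result | Methods | Sample size | Convexity of |
|---|---|---|---|
| [15] | global RSAA | $s/\epsilon^3$ suffices | none |
| [15] | local RSAA | $s^{2.5}/\epsilon^4$ suffices | $f(\cdot,W)$ |
| Proposition 1 | exhaustive search | $\sigma^2s/\epsilon^2$ suffices | none |
| Theorem 1 | mirror descent | $N^\star$ suffices | $F$ |
| Theorem 2 | $e^{o(s)}$ queries | $\min\{N^\star,\sigma^2p/\epsilon^2\}$ is necessary | $F$ |
| Theorem 3 | polynomial time | $s^{-\gamma}N^\star$ is quasi-NP-hard | $F$ |
| Theorem 4 (bounded variance, nonsmooth) | $e^{s^\gamma}/4$ first-order queries | $s^{2-\gamma}$ is necessary | $f(\cdot,W)$ |

Work following [15] has mostly concerned upper bounds. Liu and Ye [16] improved the local rate to $\epsilon^{-3}$. Liu and Tong [14] obtained SAA bounds that match mirror descent [18] under moment conditions on the gradients. Hardness of minimizing a penalized objective [9] does not exclude other routes to a good decision. The lower bound of [1] for sparse optima concerns one noisy gradient per sample, and does not separate tractable from intractable uses of the same data.

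Separations of this kind usually rest on cryptographic assumptions [8] or average-case conjectures [4]. In sparse regression, the worst-case hardness result of [26] requires sparse output, and the quadratic gaps of [7,12] for dense output assume hardness of a sparse PCA problem. There are also barriers to deriving hardness of learning from NP-hardness [2]. The closest work to Theorem 3 is that of Blanc et al. [5]. They avoided these barriers for specially built Boolean concept classes by encoding an NP witness and exploiting the bound on the sample size, and they asked about other settings. We use both ideas. Here the witness must be hidden without destroying convexity, and the resulting bound matches an algorithm for the whole problem class.

Section 2 gives the setting, Sect. 3 the results and Sect. 4 the proofs. Section 5 discusses consequences for the RSAA, and Sect. 6 concludes. We write $[p]=\{1,\dots,p\}$, $\mathbf x(G)=\sum_{i\in G}x_i$ and $z_\pm=\max\{\pm z,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and KL denotes relative entropy. The letters $c,C$ denote positive absolute constants that may change from line to line.

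## 2 Settings and models of computation

### 2.1 Assumptions

A random variable $Z$ is $\sigma$-subgaussian if $\mathbb Ee^{tZ}\le e^{\sigma^2t^2/2}$ for all real $t$. The following are Assumptions A.1–A.4 of [15].

**Assumption A**

- **A.1** For each $\mathbf x\in\mathcal X$, the variable $f(\mathbf x,W)-F(\mathbf x)$ is $\sigma$-subgaussian.
- **A.2** The function $f(\cdot,W)$ is $L(W)$-Lipschitz in the Euclidean norm, where $L(W)$ has mean $L_\mu$ and subgaussian tails.
- **A.3** The function $f(\cdot,W)$ is twice differentiable, and $\partial^2f/\partial x_i^2\le L_{\mathcal H}$ for all $i$.
- **A.4** $\mathcal X=\prod_i[0,R_i]$ with $1\le R_i\le R$.

**Assumption B**

- **B.1** $F$ is convex.
- **B.2** Some $\hat{\mathbf x}\in\mathcal X$ with at most $s$ nonzero coordinates has $F(\hat{\mathbf x})\le F^{\min}+\hat\varepsilon$.

We write $K:=L_{\mathcal H}R^2$. Assumption B.1 is weaker than convexity of each scenario cost, which is A.5 in [15]. Regression with noisy covariates [17] is a familiar model in which only the weaker property holds.

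### 2.2 Solution methods

A method may be randomized, knows the problem constants, and may return any point of $\mathcal X$. It *solves* an instance if its output is $\epsilon$-optimal with probability at least $1/2$.

A *black-box method* receives $W^1,\dots,W^n$ and makes $Q$ adaptive queries $(\mathbf x,w)$ to a local oracle. Locality means that two costs $f(\cdot,w)$ that agree near $\mathbf x$ produce the same answer. For example, the oracle may return the value, gradient and Hessian. All other computation is free.

An *explicit family* is a set of instances indexed by strings $I$ that contain $p$, $s$ and $1/\epsilon$ in unary. We require one algorithm that, given $I$, $w$ and a rational $\mathbf x$, evaluates $f(\mathbf x,w)$ and its gradient to $j$ bits in time polynomial in $j$ and the input length. A *polynomial-time method* receives $I$ and the samples. It thus has the code of the cost function, as in data-driven SP.

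RQP denotes randomized time $2^{(\log N)^{O(1)}}$ with one-sided error on inputs of length $N$.

## 3 Major results

### 3.1 Sufficient sample sizes

The benchmark for unlimited computation is a standard covering bound, similar to [15, Lemma 3].

**Proposition 1** *Assume A.1, A.2, A.4 and B.2. Let $\mathcal G$ consist of the points of $\mathcal X$ with at most $s$ nonzero coordinates, all multiples of $\epsilon/(2L_\mu\sqrt s)$. If*

$$
n\ge\frac{32\sigma^2}{\epsilon^2}\Big[s\ln\Big(p+\frac{2pRL_\mu\sqrt s}{\epsilon}\Big)+\ln\frac2\alpha\Big],
$$

*then a minimizer of $F_n$ over $\mathcal G$ is $(\epsilon+\hat\varepsilon)$-optimal with probability at least $1-\alpha$.*

*Proof* Rounding $\hat{\mathbf x}$ down to $\mathcal G$ costs at most $\epsilon/2$. The first term in the brackets bounds $\ln|\mathcal G|$. By A.1 and a union bound, $|F_n-F|\le\epsilon/4$ on $\mathcal G$ with probability at least $1-\alpha$. □

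For the tractable scheme, use the variables $y_i=x_i/R_i$ and define

$$
\mathcal Y=\{\mathbf y\in[0,1]^p:\|\mathbf y\|_1\le s\},\qquad
D(\mathbf z,\mathbf y)=\sum_i\Big[z_i\ln\frac{z_i}{y_i}+(1-z_i)\ln\frac{1-z_i}{1-y_i}\Big].
$$

Starting from $\mathbf y^1=(s/p)\mathbf 1$, set

$$
\mathbf y^{j+1}=\arg\min_{\mathbf z\in\mathcal Y}\big\{\eta\langle\nabla_{\mathbf y} f(\mathbf y^j,W^j),\mathbf z\rangle+D(\mathbf z,\mathbf y^j)\big\}. \tag{4}
$$

Each step requires one gradient and one monotone scalar equation for the multiplier of the budget constraint. Let $\bar{\mathbf x}$ be the average of $\mathbf y^2,\dots,\mathbf y^{n+1}$, written in the original variables.

**Theorem 1** *Suppose that Assumptions A and B hold, $1\le s\le p/2$, and $0<\epsilon\le\sigma\le K$. Let $\Lambda=\ln(ep/s)$ and $\eta=c\epsilon/(\sigma Ks\Lambda^{3/2})$. If $n\ge CN^\star\Lambda^{5/2}$, then*

$$
\mathbb EF(\bar{\mathbf x})-F^{\min}\le\epsilon+\hat\varepsilon.
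$$

*Proof* See Sect. 4.2.3. □

*Remark 1* When $\hat\varepsilon=0$, the theorem at accuracy $\epsilon/2$ and Markov's inequality show that (4) solves the instance. The bound does not involve $L_\mu$. The scheme is a standard one [13,18]; the additional ingredient is a bound on the gradient noise in terms of $\sigma$ and $K$.

### 3.2 Necessary sample sizes

**Theorem 2** *Let $s\ge2^{12}$, $p\ge2^{15}s$, $K\ge\sigma$ and $0<\epsilon\le2^{-10}\sigma$. Put $d=\min\{s^2K/\sigma,\ p/8\}$. Suppose that a black-box method with $Q+1\le(p/d)^{s/16}$ solves every instance that satisfies Assumptions A and B with $\hat\varepsilon=0$ and $L_\mu\le\sigma p^{3/2}/R$. Then*

$$
n\ge2^{-26}\,\frac{\sigma^2d}{\epsilon^2}\ln\frac pd
=2^{-26}\min\Big\{N^\star,\frac{\sigma^2p}{8\epsilon^2}\Big\}\ln\frac pd .
$$

*Proof* See Sect. 4.2.4. □

*Remark 2* Suppose that $d\le p^{1-\gamma}$ for a fixed $\gamma>0$, and that $\sigma/\epsilon$ is polynomial in $p$. Then improving on $N^\star$ takes $p^{\Omega(s)}$ queries, while Proposition 1 uses $p^{O(s)}$. Up to logarithmic factors in $n$ and a constant in the exponent of $Q$, nothing is gained between a single pass and exhaustive search.

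**Theorem 3** *Fix $\gamma\in(0,1)$. In each case below there is an explicit family that satisfies Assumptions A and B with $\sigma=R=1$, $\hat\varepsilon=0$, $L_\mu\le p^{3/2}$, and $p$ a fixed power of $s$.*

1. *For any fixed integers $a,b\ge0$, the family has $L_{\mathcal H}=s^a$ and $\epsilon=2^{-10}s^{-b}$. If a polynomial-time method solves all its instances with $n\le s^{-\gamma}N^\star$, then $\mathrm{NP}\subseteq\mathrm{RQP}$.*
2. *The family has $s\le p^\gamma$, $L_{\mathcal H}\le p$ and $\epsilon=2^{-10}$. If a polynomial-time method solves all its instances with $n\le p^{1-\gamma}$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof* See Sect. 4.2.5. □

*Remark 3* With $a=b=0$, Part 1 gives a gap of $s$ against $s^{2-\gamma}$ from a worst-case hypothesis, with $\sigma$, $R$, $L_{\mathcal H}$ and $\epsilon$ all constant. Varying $a$ and $b$ shows more. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, any polynomial-time guarantee for this class of the form

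$$
n=s^{\alpha_1}(K/\sigma)^{\alpha_2}(\sigma/\epsilon)^{\alpha_3}\operatorname{polylog}(pRL_\mu/\epsilon)
$$

has $\alpha_1\ge2$, $\alpha_2\ge1$ and $\alpha_3\ge2$. Theorem 1 attains all three exponents at once.

The last theorem has convex scenario costs. It replaces A.1 by a moment bound and omits A.3.

**Theorem 4** *Fix $r\ge2$ and $\gamma\in(0,1)$. Let $s$ be sufficiently large, and put $q=\lfloor s^{(1-\gamma)/(r-1)}\rfloor$ and $p=sq$. There is a family of instances on $[0,1]^p$, equipped with a value and subgradient oracle, such that:*

- *every $f(\cdot,W)$ is convex and $q$-Lipschitz, and $F$ has an $s$-sparse minimizer;*
- *$\mathbb E|f(\mathbf x,W)-F(\mathbf x)|^r\le36^r$ for every $\mathbf x$;*
- *any method that solves all instances to accuracy $1/4$ with at most $e^{s^\gamma}/4$ oracle calls needs $n>p/16$.*

*Proof* See Sect. 4.2.6. □

*Remark 4* Under these conditions, exhaustive search needs $O(s\ln p)$ samples: replace $F_n$ in Proposition 1 by a median of block means. For $r=2$ the lower bound has order $s^{2-\gamma}$, and a polynomial gap remains for every finite $r$.

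## 4 Technical proofs

### 4.1 Preliminary results

The first two lemmas serve Theorem 1.

**Lemma 1** *Let $F$ be convex and differentiable on $(0,1)^p$, and let $F(\mathbf y)-Ky_i^2/2$ be concave in $y_i$ for each $i$. Then*

$$
F(\mathbf z)\le F(\mathbf y)+\langle\nabla F(\mathbf y),\mathbf z-\mathbf y\rangle+\tfrac K2\|\mathbf z-\mathbf y\|_1^2 .
$$

*Proof* If $F$ is smooth, its Hessian is positive semidefinite with diagonal entries at most $K$. All entries are then at most $K$ in absolute value, and Taylor's formula applies. The general case follows by mollification, since $\nabla F$ is continuous. □

Let $\varphi(z)=e^z-1-z$.

**Lemma 2** *Let $K\ge\sigma$, and let $u$ be a random differentiable function on $[0,1]$ such that $u(z)-Kz^2/2$ is concave. Suppose that $u(z)$ is $\sigma$-subgaussian and $\mathbb Eu'(z)=0$ for every $z$. Then, for $0<\delta\le1/2$ and $0\le\lambda\le(\sigma K)^{-1/2}$,*

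$$
\mathbb E\varphi(-\lambda u'(\delta))\le C\lambda^2\sigma K\ln^{3/2}(e/\delta).
$$

*Proof* Put $v=\sqrt{\sigma K}$ and $h=\sigma/(2v)\le1/2$. Increments of $u$ are $2\sigma$-subgaussian by the Cauchy–Schwarz inequality, and concavity gives

$$
u(z)\le u(a)+(z-a)u'(a)+K(z-a)^2/2. \tag{5}
$$

Taking $a=\delta$ and $z=\delta+h$ shows that $u'(\delta)_-\le v(4|Z|+1)$ for a $1$-subgaussian $Z$. Since $\varphi(z)\le z^2e^z/2$ for $z\ge0$, we get $\mathbb E\varphi(\lambda u'(\delta)_-)\le C\lambda^2v^2$.

As $\varphi(-z)\le z^2/2$ for $z\ge0$, it remains to bound $\mathbb Eu'(\delta)_+^2$. If $\delta\ge h$, then (5) with $z=\delta-h$ bounds it by $Cv^2$ in the same way.

Suppose that $\delta<h$. For $a\in[\delta,1]$, set

$$
V_a=u'(\delta)-u'(a)+K(a-\delta)+Ka/2 .
$$

Concavity gives $V_a\ge0$, and $\mathbb EV_a\le3Ka/2$. By (5) with $z=0$, we have $u'(\delta)\le(u(a)-u(0))/a+V_a$. Therefore

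$$
\mathbf P[u'(\delta)>t]\le\mathbf P[V_a>t/2]+\exp\big(-a^2t^2/(32\sigma^2)\big). \tag{6}
$$

Let $\ell=\ln(e/\delta)$ and $t_0=8\sigma\sqrt\ell$. For $t_0\le t\le t_0/\delta$, choose $a=t_0/t$. By Markov's inequality, (6) is then at most $3Kt_0/t^2+\delta^2$. For $t>t_0/\delta$, choose $a=\delta$. The first term of (6) then vanishes, because $V_\delta=K\delta/2\le v/4$ and $t>16v$. Integrating the tail against $2t\,dt$ gives

$$
\mathbb Eu'(\delta)_+^2\le2t_0^2+6Kt_0\ell+32\sigma^2\le C\sigma K\ell^{3/2}.\qquad\square
$$

The lower bounds use a change of measure. For probability measures $P,P'$ and an event $\mathcal E$, data processing gives $\mathrm{KL}(P\|P')\ge P(\mathcal E)\ln(1/P'(\mathcal E))-\ln2$. Hence

$$
P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P'(\mathcal E)\ge\tfrac14e^{-2\mathrm{KL}(P\|P')}. \tag{7}
$$

The next lemma is list recovery for Parvaresh–Vardy codes [19]. We include the argument of [10] with the parameters needed here.

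**Lemma 3** *Let $s$ be a power of two. Let $k,m\ge1$ and $h\ge2$ be integers with $mhk\le s/8$, and let $p=s^{m+1}$. There are sets $S_z\subseteq[p]$ of size $s$, indexed by $z\in\{0,1\}^k$, with the following property. In time polynomial in $p$, one can compute $S_z$ from $z$, and one can list all $z$ with $|S_z\cap U|\ge s/4$ for any given $U\subseteq[p]$ with $|U|<sh^m/8$.*

*Proof* Identify $[p]$ with $\mathbb F_s^{m+1}$, and let $E\in\mathbb F_s[Y]$ be irreducible of degree $k$. Let $z_0(Y)$ have coefficient vector $z$, and put $z_j=z_0^{h^j}\bmod E$. Define

$$
S_z=\{(y,z_0(y),\dots,z_{m-1}(y)):y\in\mathbb F_s\}.
$$

By linear algebra, find a nonzero polynomial $T(Y,Z_0,\dots,Z_{m-1})$ that vanishes on $U$ and has degree below $s/8$ in $Y$ and below $h$ in each $Z_j$. If $|S_z\cap U|\ge s/4$, then $T(Y,z_0(Y),\dots,z_{m-1}(Y))$ has at least $s/4$ roots and degree below $s/4$, so it is zero.

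Divide $T$ by the highest power of $E$ that divides it. This preserves the identity. Reducing modulo $E$ shows that $z_0$ is a root of

$$
T(Y,Z,Z^h,\dots,Z^{h^{m-1}})
$$

over the field $\mathbb F_s[Y]/(E)$. This polynomial in $Z$ has degree below $h^m$. It is nonzero because distinct monomials in the $Z_j$ give distinct powers of $Z$. We compute its roots and test each one. In characteristic two, both root finding [3] and the construction of $E$ [22] take deterministic polynomial time. □

We also use the isolation theorem of Valiant and Vazirani [25]. In randomized polynomial time, one can add constraints to a Boolean circuit with $k$ inputs, without adding inputs, so that a satisfiable circuit has exactly one satisfying assignment with probability $\Omega(1/k)$.

The last tool is the amplification argument of Paturi and Pudlák [20].

**Lemma 4** *Let $0<\theta<1$. Suppose that, for all large $k$, a randomized polynomial-time algorithm $\mathcal A$ finds a satisfying assignment of any satisfiable $k$-input circuit with probability at least $2^{-k^\theta}$. Then $\mathrm{NP}\subseteq\mathrm{RQP}$.*

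*Proof* Given a circuit $\mathcal C$, put $k'=\lceil k^\theta\rceil+2$. Draw a uniformly random affine map $\phi$ from $\mathbb F_2^{k'}$ to the space of random strings of $\mathcal A$, and form the circuit

$$
\mathcal C'(z)=\mathcal C\big(\mathcal A(\mathcal C,\phi(z))\big).
$$

It has $k'$ inputs and size $|\mathcal C|^{O(1)}$. If $\mathcal C$ is unsatisfiable, so is $\mathcal C'$. Otherwise its number of solutions is a sum of pairwise independent indicators with mean at least $4$. By Chebyshev's inequality, $\mathcal C'$ is then satisfiable with probability at least $3/4$.

After $O(\log\log k)$ rounds, the number of inputs is bounded and all assignments can be tried. The final size is $|\mathcal C|^{(\log k)^{O(1)}}$, and satisfiability survives with probability $(\log k)^{-O(1)}$. Repetition completes the proof. □

### 4.2 Proofs of the major results

#### 4.2.1 Sketch of proof

Theorem 1 follows from Lemmas 1 and 2. Theorems 2 and 3 share one construction.

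*Step 1.* For each support $S$, we build a convex function $F_S$. It has a weak slope towards $\mathbf 1_S$ at points with small coordinates. It decreases substantially only at points that already display a quarter of $S$.

*Step 2.* We move the weak slope out of the cost function and into the distribution of $W$, where it becomes a small bias in the frequency of a bounded concave charge. Away from points that display $S$, the cost function no longer depends on $S$.

*Step 3.* With few samples, the biased distribution can be replaced by an unbiased one at a controlled loss in success probability. A method must then display $S$ without any information about it. This gives Theorem 2.

*Step 4.* We let $S$ encode the solution of a circuit. List recovery finds $S$ whenever it is needed to evaluate $f$, so the family is explicit. This gives Theorem 3.

Hiding a minimizer from an oracle is also the idea behind the lower bounds for approximate function values in [11,23], and a steep wall is used for this purpose in [6]. Talwar [24] made an oracle bound for nonconvex optimization explicit by encoding a satisfying assignment. Step 2 is what allows an exactly convex objective here.

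#### 4.2.2 The hard instances and two main lemmas

Let $\mathcal X=[0,1]^p$, $2^{12}s\le d\le p$ and $0<\epsilon\le2^{-10}\sigma$. Put $\tau=64s/d$. Fix a random set $G\subseteq[p]$ such that the events $\{i\in G\}$ are pairwise independent, each of probability $1/d$.

Let $\psi$ be the $C^2$ function with

$$
\psi(z)=z\quad(z\le1),\qquad \psi''(z)=-(1-|z-2|)_+ .
$$

It is concave and nondecreasing, and it equals $2$ for $z\ge3$. Put $\omega(z)=z-1-\psi(z-1)$. This function is convex and nondecreasing, vanishes for $z\le2$, and has slope $1$ for $z\ge4$. The first two derivatives of $\psi$ and $\omega$ are bounded by $1$ in absolute value.

For $S\subseteq[p]$ with $|S|=s$, define the measure

$$
\nu_S(\mathcal E)=\frac ds\,\mathbf P[G\in\mathcal E,\ G\cap S\ne\emptyset].
$$

The union bound gives

$$
\nu_S(\mathcal E)\le\frac1s\sum_{i\in S}\mathbf P[G\in\mathcal E\mid i\in G]. \tag{8}
$$

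By Bonferroni's inequality, the total mass of $\nu_S$ lies in $[1-s/(2d),1]$. Moreover, $\nu_S(j\in G)\le1/s$ for every $j$, and $\nu_S(j\in G)\le1/d$ for $j\notin S$.

For $\mathbf x\in\mathbb R^p$ and $t\ge0$, define

$$
\Psi_S(\mathbf x,t)=-\int\tau\,\psi\Big(\frac{\mathbf x(G)-t}{\tau}\Big)d\nu_S
+\omega\Big(\frac{\mathbf x([p])}s+t\Big)+\frac{\mathbf x([p])}d-\frac t2+\frac{t^{3/2}}3,
$$

$$
F_S(\mathbf x)=8\epsilon\min_{t\ge0}\Psi_S(\mathbf x,t). \tag{9}
$$

A scenario is a pair $W=(G,\xi)$ with $\xi\in\{0,1\}$. Under the reference law $P_0$, the bit $\xi$ is fair and independent of $G$. Under $P_S$, the law of $G$ is unchanged and

$$
P_S[\xi=1\mid G]=\tfrac12-\rho\,\mathbf 1\{G\cap S\neq\emptyset\},\qquad\rho=512\epsilon/\sigma\le\tfrac12 .
$$

Bounding relative entropy by the $\chi^2$ divergence, conditionally on $G$, gives

$$
\mathrm{KL}(P_S\|P_0)\le\frac{4\rho^2s}{d}=\frac{2^{20}s\epsilon^2}{d\sigma^2}. \tag{10}
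$$

Finally, write $\mathbb E_S$ and $\mathbb E_0$ for the corresponding expectations, and set

$$
J(\mathbf x,W)=\sigma\xi\,\psi(\mathbf x(G)/\tau),\qquad
g_S=F_S-\mathbb E_SJ(\cdot,W),\qquad f_S=g_S+J. \tag{11}
$$

The instance $(f_S,P_S)$ has expected cost $F_S$.

**Lemma 5** *The instance $(f_S,P_S)$ satisfies Assumptions A and B with $R=1$, $L_{\mathcal H}=\sigma d/s^2$, $L_\mu\le\sigma p^{3/2}$ and $\hat\varepsilon=0$.*

*Proof* The function $\Psi_S$ is jointly convex, so $F_S$ is convex. For $j\notin S$,

$$
\partial_j\Psi_S\ge-\nu_S(j\in G)+1/d\ge0 .
$$

Thus $F_S$ is nondecreasing in these coordinates and has a minimizer on $\mathcal X$ supported in $S$. This proves Assumption B. On $\mathcal X$ we have $0\le J\le2\sigma$, so Hoeffding's lemma gives A.1.

For smoothness, write $\partial_t\Psi_S=M(\mathbf x,t)-\frac12+\frac12\sqrt t$, where

$$
M(\mathbf x,t)=\int\psi'\Big(\frac{\mathbf x(G)-t}\tau\Big)d\nu_S+\omega'\Big(\frac{\mathbf x([p])}s+t\Big).
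$$

This function is nonnegative, $C^1$ on $\mathbb R^{p+1}$, and nondecreasing in $t$. The minimizer $t(\mathbf x)\in[0,1]$ in (9) is therefore the unique solution of

$$
t-\big(1-2M(\mathbf x,t)\big)_+^2=0. \tag{12}
$$

The left side is $C^1$, with $t$-derivative at least $1$. By the implicit function theorem, $t(\mathbf x)$ is $C^1$. Since $\nabla F_S(\mathbf x)=8\epsilon\nabla_{\mathbf x}\Psi_S(\mathbf x,t(\mathbf x))$, the function $F_S$ is $C^2$.

The function $8\epsilon\Psi_S(\cdot,t(\mathbf x))$ lies above $F_S$ and touches it at $\mathbf x$. Its second derivatives therefore bound those of $F_S$ at that point. As $J$ is concave,

$$
\partial_j^2f_S\le8\epsilon\Big(\frac1{s\tau}+\frac1{s^2}\Big)+\frac{\sigma}{d\tau^2}\le\frac{\sigma d}{s^2}.
$$

This proves A.3. Finally, $|\partial_jf_S|\le24\epsilon+\sigma/\tau\le\sigma p$, which gives A.2 with a constant $L(W)$. □

For $\mathbf x\in\mathcal X$, put $U(\mathbf x)=\{i:x_i\ge\tau/2\}$. We say that $\mathbf x$ *exposes* $S$ if

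$$
\|\mathbf x\|_1\le4s\quad\text{and}\quad|S\cap U(\mathbf x)|\ge s/4 .
$$

The exposing points form a closed set. The first condition implies $|U(\mathbf x)|\le d/8$. Define also

$$
f_0(\mathbf x,W)=8\epsilon\big[\omega(\|\mathbf x\|_1/s)+\|\mathbf x\|_1/d\big]-\mathbb E_0J(\mathbf x,\cdot)+J(\mathbf x,W),
$$

which does not depend on $S$.

**Lemma 6** *If $\mathbf x\in\mathcal X$ does not expose $S$, then:*

1. *$f_S(\cdot,w)=f_0(\cdot,w)$ in a neighborhood of $\mathbf x$ in $\mathcal X$, for every $w$;*
2. *$\mathbf x$ is not $\epsilon$-optimal for $F_S$.*

*Proof* We first show that $M(\mathbf x,0)\ge1/2$, which by (12) gives $t(\mathbf x)=0$. If $\|\mathbf x\|_1>4s$, the term $\omega'$ already equals $1$.

Otherwise $|S\cap U(\mathbf x)|<s/4$. For $i\notin U(\mathbf x)$, pairwise independence and Markov's inequality give

$$
\mathbf P[\mathbf x(G)>\tau\mid i\in G]\le\mathbf P[\mathbf x(G\setminus\{i\})>\tau/2\mid i\in G]\le\frac{4s/d}{\tau/2}=\frac18 .
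$$

By (8), $\nu_S(\mathbf x(G)>\tau)\le3/8$. The total mass is at least $7/8$, so

$$
M(\mathbf x,0)\ge\nu_S(\mathbf x(G)\le\tau)\ge1/2 .
$$

Next, $\rho\sigma s/d=8\epsilon\tau$, and hence

$$
\mathbb E_SJ(\mathbf x,\cdot)=\mathbb E_0J(\mathbf x,\cdot)-8\epsilon\int\tau\,\psi(\mathbf x(G)/\tau)\,d\nu_S .
$$

The same integral appears in $F_S(\mathbf x)=8\epsilon\Psi_S(\mathbf x,0)$, and the two cancel in (11). Thus $f_S=f_0$ at every non-exposing point. These points form a relatively open set, which proves Part 1.

For Part 2, note that $\Psi_S(\mathbf x,0)\ge-2\tau$. On the support of $\nu_S$ we have $\mathbf 1_S(G)\ge1$, so $\Psi_S(\mathbf 1_S,1)\le s/d-1/6$. Consequently,

$$
F_S(\mathbf x)-F_S(\mathbf 1_S)\ge8\epsilon\big(\tfrac16-129s/d\big)>\epsilon.\qquad\square
$$

#### 4.2.3 Proof of Theorem 1

Work in the variables $\mathbf y$, in which the curvature bound is $K$ and $\hat{\mathbf y}\in\mathcal Y$. By A.2 and dominated convergence, $\nabla F=\mathbb E\nabla f$. All iterates lie in $(0,1)^p$.

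Two properties of $D$ are needed. First,

$$
D(\hat{\mathbf y},\mathbf y^1)\le s\ln(p/s)-p\ln(1-s/p)\le2s\Lambda .
$$

Second, $\sum_iv_i^2/(y_i(1-y_i))\ge\|\mathbf v\|_1^2/s$ on $\mathcal Y$ by the Cauchy–Schwarz inequality. Hence $D(\mathbf z,\mathbf y)\ge\|\mathbf z-\mathbf y\|_1^2/(2s)$ there.

Take $c\le1/2$, so that $\eta Ks\le1/2$ and $2\eta\le(\sigma K)^{-1/2}$. Consider a step from $\mathbf y$ to $\mathbf y^+$, with noise $\zeta=\nabla f(\mathbf y,W)-\nabla F(\mathbf y)$. Lemma 1 and convexity give

$$
F(\mathbf y^+)-F(\hat{\mathbf y})\le\langle\nabla F(\mathbf y),\mathbf y^+-\hat{\mathbf y}\rangle+KsD(\mathbf y^+,\mathbf y).
$$

The optimality condition of (4) gives

$$
\eta\langle\nabla F(\mathbf y)+\zeta,\mathbf y^+-\hat{\mathbf y}\rangle\le D(\hat{\mathbf y},\mathbf y)-D(\hat{\mathbf y},\mathbf y^+)-D(\mathbf y^+,\mathbf y).
$$

Combining the two,

$$
\begin{aligned}
\eta[F(\mathbf y^+)-F(\hat{\mathbf y})]\le{}&D(\hat{\mathbf y},\mathbf y)-D(\hat{\mathbf y},\mathbf y^+)-\eta\langle\zeta,\mathbf y-\hat{\mathbf y}\rangle\\
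&+\tfrac12\big[\langle-2\eta\zeta,\mathbf y^+-\mathbf y\rangle-D(\mathbf y^+,\mathbf y)\big].
\end{aligned} \tag{13}
$$

In one dimension,

$$
\max_{z\in[0,1]}\{v(z-y)-D(z,y)\}=\ln(1-y+ye^v)-vy\le\min\{y\varphi(v),(1-y)\varphi(-v)\}.
$$

Let $\delta_i=\min\{y_i,1-y_i\}$. Condition on the past, and apply Lemma 2 to $f-F$ along the $i$th coordinate line through $\mathbf y$, reversing the coordinate if $y_i>1/2$. Its concavity hypothesis follows from A.3 and B.1. The conditional expectation of the last bracket in (13) is then at most

$$
C\eta^2\sigma K\sum_i\delta_i\ln^{3/2}(e/\delta_i)\le C\eta^2\sigma Ks\Lambda^{3/2}.
$$

For the last inequality, the indices with $\delta_i\ge(s/p)^2$ have $\ln(e/\delta_i)\le2\Lambda$ and total weight at most $s$. Every other term is at most $C\sqrt{\delta_i}\le Cs/p$.

The term $\langle\zeta,\mathbf y-\hat{\mathbf y}\rangle$ has mean zero. Summing (13) and using convexity yields

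$$
\mathbb EF(\bar{\mathbf x})-F(\hat{\mathbf x})\le\frac{2s\Lambda}{\eta n}+C\eta\sigma Ks\Lambda^{3/2}.
$$

The stated choices of $\eta$ and $n$ make each term at most $\epsilon/2$. □

#### 4.2.4 Proof of Theorem 2

The hypotheses give $2^{12}s\le d\le p/8$ and $\sigma d/s^2\le K$. By Lemma 5, the instances $(f_S,P_S)$ belong to the class after rescaling the cube by $R$. We work on the unit cube, and let $G$ include each index independently.

Fix $s$ disjoint blocks of $\lfloor p/s\rfloor$ indices. Form $S$ by choosing one index uniformly and independently from each block. For a fixed $\mathbf x$ with $\|\mathbf x\|_1\le4s$, the count $|S\cap U(\mathbf x)|$ is a sum of independent indicators with mean at most $ds/(4p)$. Chernoff's bound and $p/d\ge8>e^2$ give

$$
\mathbf P[\mathbf x\text{ exposes }S]\le(ed/p)^{s/4}\le(d/p)^{s/8}. \tag{14}
$$

Run the method with all queries answered from $f_0$. Let $\mathcal E$ be the event that a query or the output of this run exposes $S$.

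Suppose first that the samples come from $P_S$. Outside $\mathcal E$, Lemma 6 shows that this run coincides with the true run and that its output is not $\epsilon$-optimal. Hence $\mathcal E$ has probability at least $1/2$.

If instead the samples come from $P_0$, the run is independent of $S$. By (14), the probability of $\mathcal E$ is then at most $(Q+1)(d/p)^{s/8}\le(d/p)^{s/16}$.

Apply (7) to the two joint laws of $S$, the samples and the method's coins. With (10), this gives

$$
\frac{2^{21}ns\epsilon^2}{d\sigma^2}\ge\frac s{16}\ln\frac pd-\ln4\ge\frac s{32}\ln\frac pd.\qquad\square
$$

#### 4.2.5 Proof of Theorem 3

Decreasing $\gamma$ if necessary, assume that it is rational. Let $\mathcal C$ be a circuit with $k$ inputs, $k$ large, and exactly one satisfying assignment $z$. Below we choose a constant $m$ and powers of two $s,d$, polynomial in $k$, such that

$$
h:=\lfloor s/(8mk)\rfloor\ge2,\qquad2^{12}s\le d<sh^m. \tag{15}
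$$

Let $p=s^{m+1}$, and take $S=S_z$ from Lemma 3. To define $G$, identify $[p]$ with the field of $p$ elements and fix a subset $H$ of size $p/d$. Set $G=\{i:\alpha i+\beta\in H\}$ for independent uniform field elements $\alpha,\beta$. This set has the required pairwise independence, and every expectation over $G$ is a sum of $p^2$ terms.

The instance is $(f_S,P_S)$ with $\sigma=1$. Its index consists of $\mathcal C$ and the parameters. Lemma 5 verifies the assumptions.

*The family is explicit.* Given $\mathbf x$ with $\|\mathbf x\|_1>4s$, evaluate $f_0$. Otherwise $|U(\mathbf x)|\le d/8<sh^m/8$, so we can apply Lemma 3 to $U(\mathbf x)$ and test each listed string on $\mathcal C$.

If no string satisfies $\mathcal C$, then $\mathbf x$ does not expose $S$, and Lemma 6 again allows us to evaluate $f_0$ and its gradient. If one does, we have found $S$. We then solve (12) by bisection and evaluate (9) and (11). On $t\in[0,1]$, both $\Psi_S$ and $\nabla_{\mathbf x}\Psi_S$ are Lipschitz in $t$ with polynomially bounded constants. Thus any precision is reached in polynomial time.

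*A solution method finds $z$.* Run the method on samples from $P_0$, which can be generated without knowing $z$. Under $P_S$, its output would expose $S$ with probability at least $1/2$, by Lemma 6. By (7) and (10), under $P_0$ it does so with probability at least

$$
\tfrac14\exp\big(-2^{21}ns\epsilon^2/d\big). \tag{16}
$$

From an exposing output, Lemma 3 recovers $z$.

For an arbitrary circuit, first apply the isolation theorem. Then run this procedure within its polynomial time bound, and verify the assignment found. On satisfiable circuits the success probability is (16) times $\Omega(1/k)$.

*Part 1.* Let $s$ be the least power of two with $s\ge k^{1+\gamma}$. Take $d=s^{a+2}$ and an integer $m>(1+\gamma)(a+1)/\gamma$. For large $k$ we have $h\ge k^\gamma/(16m)$, so (15) holds. Moreover, $L_{\mathcal H}=d/s^2=s^a$ and $N^\star=d/\epsilon^2$.

If $n\le s^{-\gamma}N^\star$, the exponent in (16) is $O(s^{1-\gamma})=O(k^{1-\gamma^2})$. The overall success probability is therefore at least $2^{-k^\theta}$ for large $k$, with $\theta=1-\gamma^2/2$. Lemma 4 gives $\mathrm{NP}\subseteq\mathrm{RQP}$.

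*Part 2.* Take an integer $m\ge3/\gamma$. Let $s$ be the least power of two with $s\ge k^m$, and put $d=s^{m-1}$. For large $k$ we have $sh^m\ge s^m/(16m)^m$, so (15) holds. Also $s\le p^\gamma$, $L_{\mathcal H}=s^{m-3}\le p$, and

$$
d/s=p^{1-3/(m+1)}\ge p^{1-\gamma}.
$$

For $n\le p^{1-\gamma}$ and $\epsilon=2^{-10}$, the quantity (16) is at least $e^{-2}/4$. Repeating the procedure $O(k)$ times gives $\mathrm{NP}=\mathrm{RP}$. □

#### 4.2.6 Proof of Theorem 4

Put $\beta=s^\gamma$, so that $\beta q^{r-1}\le s$. Split $[p]$ into $s$ blocks of size $q$. Let $\Delta$ be the set of nonnegative vectors whose sum on each block is $1$. For a set $S$ with one index per block, define

$$
\mathcal B=\Big\{\mathbf x\in\Delta:\sum_i(x_i-16/q)_+\le\beta\Big\},\qquad
\mathcal B_S=\operatorname{conv}(\mathcal B\cup\{\mathbf 1_S\}).
$$

Let $W$ be uniform on $[p]\setminus S$, and set

$$
f(\mathbf x,W)=q\max\{x_W,\ \operatorname{dist}(\mathbf x,\mathcal B_S)\}.
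$$

This cost is convex, nonnegative and $q$-Lipschitz, and $F(\mathbf 1_S)=0$. Let $\mathbf z$ be the Euclidean projection of $\mathbf x$ onto $\mathcal B_S$. The oracle returns the value and one subgradient. The subgradient is $q\mathbf e_W$ if $x_W\ge\|\mathbf x-\mathbf z\|$, and $q(\mathbf x-\mathbf z)/\|\mathbf x-\mathbf z\|$ otherwise. Thus the answer depends on $S$ only through $\mathbf z$.

*Moments.* We have $0\le f(\mathbf x,W)-q\|\mathbf x-\mathbf z\|\le qz_W$. Outside $S$, the vector $\mathbf z$ is dominated by a point of $\mathcal B$. Hence

$$
\big(\mathbb E(qz_W)^r\big)^{1/r}\le16+q\big(\beta/(p-s)\big)^{1/r}\le18 .
$$

Centering at most doubles this norm.

*The posterior.* Draw $S$ uniformly and suppose that $n\le p/16$. The number of samples in a given block is binomial with mean at most $q/16$. With probability at least $1-s(e/8)^{q/2}=1-o(1)$, every block receives at most $q/2$ samples. Condition on such a sample. The elements of $S$ are then independent and uniform on the unsampled indices of their blocks. In particular, $\boldsymbol\mu=\mathbb E\mathbf 1_S$ has entries at most $2/q$.

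We claim that, for every fixed $\mathbf u$,

$$
\mathbf P\Big[\langle\mathbf u,\mathbf 1_S\rangle>\max_{\mathbf z\in\mathcal B}\langle\mathbf u,\mathbf z\rangle\Big]\le e^{-\beta}. \tag{17}
$$

Suppose not, and let $\mathbf v$ be the mean of $\mathbf 1_S$ conditional on this event. Then $\mathbf v\in\Delta\setminus\mathcal B$. The conditional law has relative entropy below $\beta$ with respect to the posterior. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so

$$
\sum_i\big[v_i\ln(v_i/\mu_i)-v_i+\mu_i\big]<\beta .
$$

Every term is nonnegative. If $v_i>16/q\ge8\mu_i$, the term is at least $v_i$. This gives $\mathbf v\in\mathcal B$, a contradiction.

*The run.* Answer all queries using the projection $\mathbf z_0$ onto $\mathcal B$. Given the samples, this run is independent of $S$. The point $\mathbf z_0$ is also the projection onto $\mathcal B_S$ unless $\langle\mathbf x-\mathbf z_0,\mathbf 1_S-\mathbf z_0\rangle>0$. By (17), this happens with probability at most $e^{-\beta}$ for each query and for the output.

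With probability at least $3/4-o(1)$, the run is therefore the true one, and its output $\mathbf x$ has projection $\mathbf z\in\mathcal B$. In that case $\mathbf z(S)\le16s/q+\beta=o(s)$. Since $qz_W\le2f(\mathbf x,W)$,

$$
F(\mathbf x)\ge\frac{q\,(s-\mathbf z(S))}{2(p-s)}\ge\frac12-o(1)>\frac14 .
$$

The average success probability is below $1/2$, so the method fails on some instance. □

## 5 Some discussions on solution schemes

**Local schemes for the RSAA.** The global bound in (2) applies to the instances of Theorem 3, Part 1. For $a=b=0$ it is nearly linear in $s$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no choice of penalty, initialization or polynomial-time local solver can share that guarantee, even when $F$ is known to be convex. Part 2 shows that a bound polynomial in $s$, $\ln p$, $\ln L_\mu$ and $\ln L_{\mathcal H}$ is impossible for this class in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Proposition 1 has such a bound.

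**The form of the hard instances.** In (11), the function $g_S$ is convex, because $F_S$ is convex and $J$ is concave. The term $J$ is a smoothed fixed charge for using a random group of activities. The unregularized SAA objective is thus already a convex function plus folded concave penalties on partial sums. The difficulty comes from the limit on the sample size, since Theorem 1 solves the same instances once about $N^\star$ samples are available.

**The role of the assumptions.** Assumption A.3 is one-sided, as in [15], and the sharp exponents in our lower bounds use this: the charge $J$ has large negative curvature. Under a two-sided bound the threshold may be smaller. Theorems 2 and 3 also use scenario costs that are not convex. They therefore do not decide how far the local bound in (2) can be improved below $N^\star$ under its own assumptions.

## 6 Conclusion

For sparse SP with a convex expected cost under Assumption A, and in the stated parameter range, tractability multiplies the sample size $\sigma^2s/\epsilon^2$ by $sL_{\mathcal H}R^2/\sigma$. For black-box methods this holds unconditionally, up to logarithms. For polynomial-time methods it holds up to an arbitrarily small power of $s$, provided that $\mathrm{NP}\not\subseteq\mathrm{RQP}$. With nonsmooth convex scenario costs, a polynomial gap for first-order methods remains under any fixed moment bound. Whether there is a gap when the scenario costs are both convex and subgaussian is left open here.
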